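# Wavelet estimation in Li's semiparametric regression model: the sharp dimension threshold for asymptotic normality and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal approximation for estimators of the matrix $\Lambda=\mathrm{Cov}(\mathbb E(X|Y))$ of sliced inverse regression, when the dimension $d$ of $X$ may grow with the sample size $n$. A paired wavelet estimator is introduced, and a finite-sample Berry–Esseen bound is proved for it with no assumption on a density of $Y$. For an inverse regression curve of Hölder smoothness $s>1/4$, the efficient Gaussian approximation of the linear forms of $\Lambda$ can be achieved uniformly if and only if $d=o(n^{1-1/(4s)})$. In that range, the smallest approximation error over all estimators has order $n^{-1/2}+(d^{4s}/n^{4s-1})^{1/(4s+2)}$. When $s$ is unknown a power of $n$ is lost, and we determine the exact trade-off between smoothness classes, logarithmic factor included.

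## 1 Introduction

A regression on many explanatory variables becomes tractable when the response depends on only a few linear combinations of them. Li [12] formalized this by the model
$$Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),\tag{1}$$
where $Y$ is real, $X$ takes values in $\mathbb R^d$, $\varepsilon$ is independent of $X$, and $F$ and the $\beta_k$ are unknown. Under Li's conditions, the effective dimension reduction (EDR) space spanned by the $\beta_k$ is recovered from $\Lambda=\mathrm{Cov}(\mathbb E(X|Y))$. For fixed $d$, central limit theorems for estimators of $\Lambda$ were obtained by slicing ([8], [23]) and by kernels [21]. Nkou and Nkiet [17, Theorem 1] state one for a wavelet estimator, assuming a bounded $X$, a smooth positive density of $Y$ and a tail condition. Da Veiga, Loubes and Solís [4] identified the efficient limit law and attained it for compactly supported densities that are bounded below.

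For the corresponding scalar functionals, efficiency is also attained by rank methods [10] and by cross-fitting ([5], [15], [16]), and the critical smoothness is $1/4$ ([2], [19]). Second-order results include the variance expansion of [7] and the Berry–Esseen bound of [20] for averaged derivatives. For growing $d$, consistency of sliced inverse regression is studied in [22] and [13]. To our knowledge, this literature does not say how large $d$ may be in the central limit theorem for $\Lambda$, or how accurate the normal approximation can be.

We answer both questions, with matching upper and lower bounds, for known and for unknown smoothness. In the Lipschitz case, for instance, the condition on the dimension is exactly $d=o(n^{3/4})$. Section 2 constructs the estimator, and Section 3 gives the assumptions and the theorems. Section 4 treats two examples, one of which is the setting of [17]. The proofs are in Section 5.

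## 2 Paired wavelet estimation

Put
$$R(y)=\mathbb E(X|Y=y)-\mathbb E X,\qquad \xi=X-\mathbb E(X|Y),$$
so that $\Lambda=\mathbb E[R(Y)R(Y)^T]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $(X_i,Y_i)_{i\le n}$ be an i.i.d. sample. We take $n=2m$ even; otherwise one observation is discarded.

Sort the responses as $Y_{(1)}\le\dots\le Y_{(n)}$, breaking ties by index. The observations of ranks $2p-1$ and $2p$ form the $p$-th pair, located at $y_p=Y_{(2p-1)}$. In each pair, an independent fair coin labels one observation $(X_p^+,Y_p^+)$ and the other $(X_p^-,Y_p^-)$. Let $\mathbf X^\pm$ be the $m\times d$ matrices with rows $X_p^\pm$.

Given a compactly supported father wavelet $\varphi$ and a level $j\ge0$, let $V_j$ be the space of all functions $\sum_kc_k\varphi(2^j\cdot-k)$. Under Assumption 1 below it contains the constants. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto
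$$\Big\{(g(y_p))_{p\le m}:\ g\in V_j,\ \sum_pg(y_p)=0\Big\}.$$
The rows $\widehat R_p^\pm$ of $\Pi\mathbf X^\pm$ are two centered least squares wavelet estimates of $R(y_p)$. We estimate $\Lambda$ by
$$\widehat\Lambda_j=\frac1n\sum_{p=1}^m\Big(\widehat R_p^+(\widehat R_p^-)^T+\widehat R_p^-(\widehat R_p^+)^T\Big).$$
Its accuracy depends on the two quantities
$$H_n=\operatorname{rank}\Pi,\qquad W_n=\min_{g\in V_j^d}\sum_{p=1}^m\sum_\pm\|R(Y_p^\pm)-g(y_p)\|^2 .$$

**Remark 1.** No density is estimated, and no denominator is truncated. Pairing consecutive responses goes back to Hsing and Carroll [8]. Multiplying fits from separate subsamples is the idea of double cross-fitting [16]. Here it makes $\widehat\Lambda_j$ linear in each half of the sample, so that a Berry–Esseen theorem for independent summands can be applied to each half in turn. A related benefit of sample splitting appears in [9].

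## 3 Assumptions and main results

Fix integers $q,S\ge1$ and a constant $L\ge1$. For symmetric $d\times d$ matrices $A_1,\dots,A_q$, put
$$\mathcal A(M)=(\operatorname{tr}(A_kM))_{k\le q},\qquad \theta=\mathcal A(\Lambda),\qquad \widehat\theta_j=\mathcal A(\widehat\Lambda_j).$$
The dimension, the matrices and the law $P$ of $(X,Y)$ may all depend on $n$.

**Assumption 1.** The function $\varphi$ is bounded and compactly supported. The kernel $\mathcal K(y,x)=\sum_k\varphi(y-k)\varphi(x-k)$ satisfies $\int\mathcal K(y,x)x^l\,dx=y^l$ for all $y$ and $0\le l<S$.

**Assumption 2.** $\mathbb E\|R(Y)\|^6\le L^6$, and $\mathbb E(|u^T\xi|^3\,|\,Y)\le L^3$ a.s. for every unit vector $u$.

**Assumption 3.** $\|A_k\|\le1$ and $\|A_k\|_F^2\le r$ for all $k$, where $r\ge1$.

**Assumption 4.** The covariance matrix $\Gamma$ of $(2\xi^TA_kR(Y))_{k\le q}$ satisfies $\Gamma\succeq L^{-1}I_q$.

**Assumption 5.** $Y\in[0,1]$. For some $s\in(0,S]$, with $\ell=\lceil s\rceil-1$, we have on $[0,1]$
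$$\max_{0\le i\le\ell}\|R^{(i)}(y)\|\le L,\qquad\|R^{(\ell)}(y)-R^{(\ell)}(y')\|\le L|y-y'|^{s-\ell}.$$

**Assumption 6.** $\mathbb E(e^{u^T\xi}\,|\,Y)\le e^{L^2\|u\|^2/2}$ a.s. for all $u\in\mathbb R^d$.

**Remark 2.** The Daubechies wavelet of order $S$ satisfies Assumption 1. In Assumption 3, the value $r=d$ is admissible whenever $\|A_k\|\le 1$. Assumption 4 excludes a degenerate limit: if $q=1$ and $\mathrm{Cov}(X|Y)\succeq vI_d$, then $\Gamma\ge4v\operatorname{tr}(A_1\Lambda A_1)$. Assumption 5 allows any law of $Y$ on $[0,1]$. Assumption 6 is needed only for the data-driven choice of $j$.

The efficient influence function of $\Lambda$ in the nonparametric model is (see [4], [5])
$$\Psi=\xi R(Y)^T+R(Y)\xi^T+R(Y)R(Y)^T-\Lambda .$$
Let $\Psi_i$ be its value at the $i$-th observation, and put
$$\Sigma=\mathrm{Cov}(\mathcal A(\Psi))=\Gamma+\mathrm{Cov}\big(\mathcal A(R(Y)R(Y)^T)\big).$$
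For an estimator $T$ of $\theta$, possibly randomized, define
$$\Delta_n(T,P)=\sup_{B}\big|\mathbb P\big(\sqrt n(T-\theta)\in B\big)-\mathcal N(0,\Sigma)(B)\big|,$$
where $B$ ranges over the convex Borel subsets of $\mathbb R^q$. For a class of laws, put $\Delta_n(T,\mathcal P)=\sup_{P\in\mathcal P}\Delta_n(T,P)$.

**Theorem 1.** *Let*
$$\delta_n=\frac{1+\mathbb EW_n}{\sqrt n}+\frac{r\,\mathbb EH_n}{n}.$$
*There is a constant $C$, depending only on $q$ and $L$, with the following properties.*

*(i) Under Assumptions 1 to 3,*
$$\mathbb E\Big\|\sqrt n(\widehat\theta_j-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\mathcal A(\Psi_i)\Big\|\le C(\delta_n+\delta_n^{1/2}).$$
*In particular, if $d$ and $P$ are fixed and $\delta_n\to0$, then $\sqrt n(\widehat\Lambda_j-\Lambda)$ converges in law to a centered Gaussian matrix with the covariance of $\Psi$.*

*(ii) Under Assumptions 1 to 4, $\Delta_n(\widehat\theta_j,P)\le C\delta_n$.*

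*If Assumptions 1 to 5 hold and $2^j\le n$, then, with $C'=C'(q,L,S,\varphi)$,*
$$\Delta_n(\widehat\theta_j,P)\le C'\Big(\frac1{\sqrt n}+\frac{r2^j}{n}+\sqrt n\,2^{-2js}\Big).\tag{2}$$

Part (ii) does not follow from part (i). The remainder in (i) contains a term of size $(r2^j/n)^{1/2}$, and only its square enters (2).

**Remark 3.** The limit variance printed in [17] corresponds to $\Sigma$ with $\Gamma$ replaced by $\Gamma/4$, which is below the information bound of [4]. The difference appears to come from a factor $1/2$ in the U-statistic projection that opens the proof of Lemma 5.7 of [17]. No result of [17] is used here.

For the next two theorems, let $q=1$ and let $A_1$ be an orthogonal projection of rank $r\in\{1,\dots,d\}$. The case $r=1$ includes the diagonal entries of $\Lambda$, and $r=d$ gives the sum of its eigenvalues. Let $\mathcal P_s$ be the class of laws satisfying Assumptions 2, 4, 5 and 6. These classes decrease as $s$ grows. We keep Assumption 1, and take $L$ larger than a constant depending only on $S$.

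**Theorem 2.** *Let $1/4<s\le S$. For $n$ large enough, uniformly in $d$ and $r$,*
$$\inf_T\Delta_n(T,\mathcal P_s)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\Big(\frac{r^{4s}}{n^{4s-1}}\Big)^{1/(4s+2)}\Big\}.$$
*This order is attained by $\widehat\theta_j$ with $2^j\asymp\max\{1,(n^{3/2}/r)^{1/(2s+1)}\}$. The lower bound already holds over the laws of $\mathcal P_s$ that satisfy model (1) with $N\le2$.*

Take $r=d$. By (2), a single matrix estimator then gives the efficient normal approximation for every nondegenerate form $\operatorname{tr}(A\Lambda)$ with $\|A\|\le1$, as soon as
$$d=o\big(n^{1-1/(4s)}\big).$$
If this condition fails, no estimator does so uniformly for $\operatorname{tr}\Lambda$. The classical accuracy $n^{-1/2}$ is attainable exactly when $d=O(n^{(s-1)/(2s)})$.

We now treat unknown $s$. Let $r\asymp n^\alpha$ with $0\le\alpha<1-1/(4S)$, and put
$$\nu(s)=\frac{4s(1-\alpha)-1}{4s+2}.$$
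When $\nu(s)>0$, the rate in Theorem 2 is $n^{-\min\{1/2,\nu(s)\}}$. Fix $\gamma$ with $0<\gamma\le\min\{1/2,\nu(S)\}$; the accuracy requested on the smoothest class will be $n^{-\gamma}$. Set $\kappa=1-\alpha-\gamma\in(0,1)$ and
$$\pi_n(s)=\sqrt n\,\min\Big\{n^{-2s\kappa},\ \Big(\frac{r\log n}{n^2}\Big)^{2s/(4s+1)}\Big\}.$$
Note that $\pi_n(S)\le n^{-\gamma}$.

Let $j_0=\lceil\kappa\log_2n\rceil$, $J=\lfloor\log_2n\rfloor$ and $u_l=(r2^l\log n/n)^{1/2}$. Following Lepski's method [11], define
$$\hat\jmath=\min\big\{j\in[j_0,J]:\ \sqrt n\,|\widehat\theta_j-\widehat\theta_l|\le\tau u_l\ \text{ for all }l\in[j,J]\big\},$$
where $\tau$ is a large enough constant depending only on $L,S,\varphi$.

**Theorem 3.** *For every $s\in(0,S]$ with $\nu(s)>0$, the following hold for $n$ large enough.*

*(i) Any estimators with $\Delta_n(T_n,\mathcal P_S)=O(n^{-\gamma})$ satisfy $\Delta_n(T_n,\mathcal P_s)\ge c\,\pi_n(s)$ for some $c>0$.*

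*(ii) The estimator $\widehat\theta_{\hat\jmath}$, which does not use $s$, satisfies $\Delta_n(\widehat\theta_{\hat\jmath},\mathcal P_s)\le C(n^{-\gamma}+\pi_n(s))$.*

Since $\mathcal P_S\subset\mathcal P_s$, an estimator whose error on $\mathcal P_S$ has order $n^{-\gamma}$ has error at least of order $n^{-\gamma}+\pi_n(s)$ on $\mathcal P_s$. Part (ii) attains this bound for all $s$ at once. If $\gamma>\nu(s)$, then $\pi_n(s)$ exceeds $n^{-\nu(s)}$ by a power of $n$. Hence no estimator attains the rate of Theorem 2 at two values $s<s'$ with $0<\nu(s)<1/2$.

**Remark 4.** The lower bounds concern approximation by the efficient law $\mathcal N(0,\Sigma)$. They do not address normal approximations with an inflated variance. Their proofs combine the use of the Neyman–Pearson lemma to constrain the law of an estimator [18] with random perturbations as in [2] and [19], in the spirit of constrained risk inequalities [3]. Logarithmic factors like the one in $\pi_n(s)$ are known from the adaptive estimation of quadratic functionals ([6], [14]). In those results on risk, adaptation costs at most a logarithm.

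## 4 Examples

**Example 1: the setting of [17].** Let $d$ and $P$ be fixed. Suppose that $X$ is bounded, that $R$ is Lipschitz on $\mathbb R$, and that $Y$ has a Lipschitz density $f$. Suppose also that
$$\sqrt n\,\mathbb E\big[\|\mathbb E(X|Y)\|^2\mathbf 1_{\{f(Y)\le b_n\}}\big]\to0\quad\text{for }b_n=n^{-c},\text{ with some }0<c<1/4 .$$
These conditions follow from those of [17]. There $c<1/10$, and the condition on $f^{(3)}$, read as a Lipschitz condition, forces the integrable function $f$ to have a bounded derivative. We show that $\delta_n\to0$ whenever $n^{1/4}\ll2^j\ll n$.

By Proposition 1 below, $\limsup\mathbb EH_n/n\le\mathbb P(|Y|>t)$ for every $t\ge1$. Hence $\mathbb EH_n=o(n)$.

By (3), it remains to bound $\sum_p\|R(Y_p^+)-R(Y_p^-)\|^2$. The pairs with both responses in $\{f\le b_n\}$ contribute $o(\sqrt n)$ in expectation, by the tail condition. Every interval $[k,k+1]$, $k\in\mathbb Z$, that meets $\{f>b_n\}$ has probability at least a constant times $b_n^2$, so there are $O(b_n^{-2})$ such intervals. The pairs with a response in a given interval contribute $O(1)$: the gaps contained in it have total length at most one, at most two other pairs meet it, and $R$ is bounded. Since $b_n^{-2}=o(\sqrt n)$, we get $\mathbb EW_n=o(\sqrt n)$.

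**Example 2: a Gaussian model.** Let $X\sim\mathcal N(0,I_d)$ and $Y=\beta^TX+\varepsilon$, with $\|\beta\|=2$ and $\varepsilon\sim\mathcal N(0,1)$. This includes Model 1 in the simulations of [17], where $X$ is unbounded. Here $R(y)=\beta y/5$ belongs to $V_0^d$ when $S\ge2$.

Let $\varrho=1+Y_{(n)}-Y_{(1)}$. At level $j=0$ we have $H_n\le C\varrho$ and $W_n\le C\varrho^2$, while $\mathbb E\varrho^2\le C\log n$. For $q=1$, $\|A_1\|\le1$ and $\|A_1\beta\|$ bounded below, Theorem 1 gives
$$\Delta_n(\widehat\theta_0,P)\le C\Big(\frac{\log n}{\sqrt n}+\frac{d\sqrt{\log n}}n\Big).$$

## 5 Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$, $r$ or $j$.

### 5.1 Approximation and decomposition of $\widehat\Lambda_j$

**Proposition 1.** *Under Assumption 1, $H_n\le C2^j|I|+\#\{i:Y_i\notin I\}$ for every interval $I$ of length $|I|\ge1$. If $R^{(\ell)}$ satisfies the Hölder inequality of Assumption 5 on $\mathbb R$, then*
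$$W_n\le Cn2^{-2js}+2\sum_p\|R(Y_p^+)-R(Y_p^-)\|^2.\tag{3}$$
*Under Assumption 5, for $2^j\le n$, we have $H_n\le C2^j$ and $W_n\le C(1+n2^{-2js})$. The constants depend only on $L,S,\varphi$.*

*Proof.* At most $C2^j|I|$ of the functions $\varphi(2^j\cdot-k)$ are nonzero on $I$. This gives the bound on $H_n$.

The function $g(y)=\int2^j\mathcal K(2^jy,2^jx)R(x)\,dx$ lies in $V_j^d$. The kernel reproduces the Taylor polynomial of $R$ of degree $\ell$ at $y$, and the Taylor remainder is at most $L|x-y|^s$. Moreover $\mathcal K(2^jy,2^jx)$ is bounded and vanishes for $|x-y|>C2^{-j}$. Thus $\sup\|g-R\|\le C2^{-js}$, and (3) follows.

Under Assumption 5, extend $R$ beyond $[0,1]$ by its Taylor polynomials of degree $\ell$ at the endpoints, so that (3) applies. The gaps $|Y_p^+-Y_p^-|$ sum to at most one. The sum in (3) is therefore at most $L^2\max\{1,m^{1-2s}\}$, by concavity when $s<1/2$. Finally, $n^{1-2s}\le n2^{-2js}$. $\square$

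Let $\mathcal F$ be the $\sigma$-field generated by the responses and the coins. Let $\mathbf R^\pm$ and $\boldsymbol\xi^\pm$ be the $m\times d$ matrices with rows $R(Y_p^\pm)$ and $\xi_p^\pm$. Given $\mathcal F$, the $\xi_p^\pm$ are independent and centered, with covariance matrices $\mathsf V_p^\pm$ of norm at most $L^2$.

For $m\times d$ matrices with rows $\mathbf x_p$ and $\mathbf x'_p$, put
$$[\mathbf x,\mathbf x']=\Big(\sum_p\mathbf x_p^TA_k\mathbf x_p'\Big)_{k\le q}.$$
This bracket is symmetric, and $[\Pi\mathbf x,\mathbf x']=[\mathbf x,\Pi\mathbf x']$. Define
$$\mathbf a^\pm=\Pi\mathbf R^\mp,\qquad\mathbf b^\pm=\mathbf a^\pm-\mathbf R^\pm,\qquad\mathbf z=\Pi\boldsymbol\xi^-,\qquad Q=\tfrac12W_n+m\|\bar R\|^2,$$
where $\bar R=n^{-1}\sum_iR(Y_i)$.

**Proposition 2.** *Under Assumptions 1 to 3, $\sqrt n(\widehat\theta_j-\theta)=U+D+T^-+T^+$, where*
$$U=\frac1{\sqrt n}\sum_i\mathcal A\big(R(Y_i)R(Y_i)^T-\Lambda\big),\quad T^-=\frac2{\sqrt n}[\boldsymbol\xi^-,\mathbf a^-],\quad T^+=\frac2{\sqrt n}[\boldsymbol\xi^+,\mathbf a^++\mathbf z].$$
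*The term $D$ is $\mathcal F$-measurable, $\|D\|\le CQ/\sqrt n$, and $\|\mathbf b^\pm\|_F^2\le8Q$.*

*Proof.* Since $\Pi$ annihilates the constants,
$$\sqrt n\,\widehat\theta_j=\frac2{\sqrt n}\big[\mathbf R^++\boldsymbol\xi^+,\ \Pi(\mathbf R^-+\boldsymbol\xi^-)\big]=\frac2{\sqrt n}[\mathbf R^+,\Pi\mathbf R^-]+T^-+T^+.$$
Write $\mathbf R^\pm=\mathbf M\pm\mathbf h$. The rows of $\mathbf M$ have mean $\bar R$, so the parallelogram and Pythagorean identities give
$$Q=\|(I-\Pi)\mathbf M\|_F^2+\|\mathbf h\|_F^2.$$
We have
$$[\mathbf R^+,\Pi\mathbf R^-]=[\mathbf M,\Pi\mathbf M]-[\mathbf h,\Pi\mathbf h],\qquad\sum_i\mathcal A\big(R(Y_i)R(Y_i)^T\big)=2[\mathbf M,\mathbf M]+2[\mathbf h,\mathbf h].$$
The decomposition therefore holds with
$$D=-\frac2{\sqrt n}\Big(\big[(I-\Pi)\mathbf M,(I-\Pi)\mathbf M\big]+\big[\mathbf h,(I+\Pi)\mathbf h\big]\Big).$$
Also $\mathbf b^\pm=-(I-\Pi)\mathbf M\mp(I+\Pi)\mathbf h$. Both bounds follow. $\square$

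Since $\mathbb EQ\le C(1+\mathbb EW_n)$, we have
$$\frac{\mathbb EQ}{\sqrt n}+\Big(\frac{\mathbb EQ}n\Big)^{1/2}\le C\delta_n.\tag{4}$$

We also need a moment bound for $\mathbf z$. The Marcinkiewicz–Zygmund inequality and the identity $\sum_{p'}\Pi_{pp'}^2=\Pi_{pp}$ give $\mathbb E(|u^T\mathbf z_p|^3|\mathcal F)^{2/3}\le C\|u\|^2\Pi_{pp}$. Sum this over the rows $u$ of $A_k$ and use Minkowski's inequality in $L^{3/2}$. This yields
$$\mathbb E\big(\|A_k\mathbf z_p\|^3\,\big|\,\mathcal F\big)^{2/3}\le Cr\,\Pi_{pp},\qquad\text{where }\sum_p\Pi_{pp}=H_n.\tag{5}$$

### 5.2 Preliminary lemmas

**Lemma 5.1.** *Let $\zeta_i$ be finitely many independent centered vectors in $\mathbb R^q$ whose sum has covariance $\Sigma_1$. Let $\Sigma_0\succeq\lambda I_q$ with $\lambda>0$. Then, with $C=C(q,\lambda)$,*
$$\sup_{B\ \mathrm{convex}}\Big|\mathbb P\Big(\sum_i\zeta_i\in B\Big)-\mathcal N(0,\Sigma_0)(B)\Big|\le C\Big(\min\Big\{1,\sum_i\mathbb E\|\zeta_i\|^3\Big\}+\|\Sigma_1-\Sigma_0\|_F\Big).$$

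*Proof.* The left side is at most one, so we may assume $\sum_i\mathbb E\|\zeta_i\|^3\le 1$ and $\|\Sigma_1-\Sigma_0\|_F\le\lambda/2$. Bentkus' theorem [1] bounds the distance over convex sets between $\sum_i\zeta_i$ and $\mathcal N(0,\Sigma_1)$ by $Cq^{1/4}\sum_i\mathbb E\|\Sigma_1^{-1/2}\zeta_i\|^3$. By Pinsker's inequality, the two Gaussian laws are within $C\|\Sigma_1-\Sigma_0\|_F$ in total variation. $\square$

Put $\mathcal F^-=\mathcal F$ and $\mathcal F^+=\mathcal F\vee\sigma(\boldsymbol\xi^-)$. Given $\mathcal F^\pm$, the vector $T^\pm$ is a sum over $p$ of independent centered terms. Let $\Sigma^\pm$ be its conditional covariance. Let $\mathcal L^\pm$ be the sum of the conditional third moments of the norms of these terms.

**Lemma 5.2.** *Under Assumptions 1 to 3, $\mathbb E\min\{1,\mathcal L^\pm\}+\mathbb E\|\Sigma^\pm-\Gamma/2\|_F\le C\delta_n$.*

*Proof.* We treat $T^+$. The proof for $T^-$ is the same without the terms in $\mathbf z$. By Assumption 2,
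$$\mathcal L^+\le Cn^{-3/2}\Big(\sum_i\|R(Y_i)\|^3+Q^{3/2}+\sum_{p,k}\|A_k\mathbf z_p\|^3\Big).$$
By (5), the last sum has conditional mean at most $C(rH_n)^{3/2}$ given $\mathcal F$. Jensen's inequality and $\min\{1,x^{3/2}\}\le x$ then give
$$\mathbb E\min\{1,\mathcal L^+\}\le C\Big(\frac1{\sqrt n}+\frac{\mathbb EQ}n+\frac{r\,\mathbb EH_n}n\Big)\le C\delta_n.$$

Now fix $k,l$ and put $G_p=4A_k\mathsf V_p^+A_l$, so that $\|G_p\|\le4L^2$ and
$$\Sigma^+_{kl}=\frac1n\sum_p(\mathbf a_p^++\mathbf z_p)^TG_p(\mathbf a_p^++\mathbf z_p).$$
We split this sum into four parts.

(a) Let $\psi(y)=4R(y)^TA_k\mathrm{Cov}(X|Y=y)A_lR(y)$. Then $\mathbb E\psi(Y)=\Gamma_{kl}$ and $\mathbb E\psi(Y)^2\le C$. With independent signs $\epsilon_p$ given by the coins,
$$\frac1n\sum_p(\mathbf R_p^+)^TG_p\mathbf R_p^+=\frac1{2n}\sum_i\psi(Y_i)+\frac1{2n}\sum_p\epsilon_p\big(\psi(Y_{(2p)})-\psi(Y_{(2p-1)})\big).$$
This is within $Cn^{-1/2}$ of $\Gamma_{kl}/2$ in $L^2$.

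(b) Replacing $\mathbf R^+$ by $\mathbf a^+$ in (a) changes the sum by at most $Cn^{-1}(\|\mathbf R^+\|_F\|\mathbf b^+\|_F+\|\mathbf b^+\|_F^2)$. By the Cauchy–Schwarz inequality and (4), the mean of this bound is at most $C\delta_n$.

(c) With $\mathbf c_p=(G_p+G_p^T)\mathbf a_p^+$, the cross term is
$$\frac1n\sum_p\mathbf c_p^T\mathbf z_p=\frac1n\sum_p(\Pi\mathbf c)_p^T\xi_p^-.$$
Its summands are independent and centered given $\mathcal F$. Its second moment is thus at most $Cn^{-2}\,\mathbb E\|\mathbf R^-\|_F^2\le C/n$.

(d) We have $|\mathbf z_p^TG_p\mathbf z_p|\le4L^2\|A_k\mathbf z_p\|\|A_l\mathbf z_p\|$. By (5), the term quadratic in $\mathbf z$ has mean absolute value at most $Cr\,\mathbb EH_n/n$. $\square$

The next three lemmas serve for the lower bounds. After a rotation, $A_1$ is the projection onto the first $r$ coordinates. Fix $s\in(1/4,S]$. We use the laws for which
$$Y\text{ is uniform on }[0,\tfrac14]\cup[\tfrac34,1],\qquad X=R(Y)+\xi,\qquad\xi\sim\mathcal N(0,I_d)\text{ is independent of }Y.$$
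Suppose that $R$ takes its values in a subspace $E$. The component of $X$ in $E^\perp$ is then independent of the pair formed by $Y$ and the component in $E$. So the law satisfies (1) with $N\le\dim E$, taking for $F$ a conditional quantile function.

Fix a smooth function $\mu:[0,1]\to[-1,1]$ equal to $-1$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Put $a=1+n^{-1/2}$, and let $e_1$ be the first basis vector. Let $P_0$ and $P_1$ correspond to $R=\mu e_1$ and $R=a\mu e_1$. Both laws belong to $\mathcal P_S$. Their pairs $(\theta,\Sigma)$ are $(1,4)$ and $(a^2,4a^2)$.

Let $\mathbf E$ be the $n\times d$ matrix with rows $X_i-a\mu(Y_i)e_1$. Let $\mathbf v$ be the matrix with rows $n^{-1/2}\mu(Y_i)e_1$, so that $\|\mathbf v\|_F=1$. Put $Z=\operatorname{tr}(\mathbf v^T\mathbf E)$. Let $\mathcal O$ consist of the responses, the matrix $\mathbf E-Z\mathbf v$, and any auxiliary randomization. Every estimator is a function of $(Z,\mathcal O)$.

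Under $P_1$, the variable $Z$ is standard normal and independent of $\mathcal O$. The likelihood ratio of the sample under $P_0$ with respect to $P_1$ is $e^{-Z-1/2}$. For an estimator $T$, define
$$\Delta_0=\max_{i=0,1}\Delta_n(T,P_i),\qquad\phi=\mathbf 1_{\{T>a^2\}},\qquad h(\mathcal O)=\mathbb E_1(\phi\,|\,\mathcal O)-\tfrac12 .$$
We write $\Phi$ for the standard normal distribution function.

**Lemma 5.3.** *We have $\Delta_0\ge cn^{-1/2}$, $|\mathbb E_1h|\le\Delta_0$ and $\mathbb E_1h^2\le C\Delta_0$.*

*Proof.* By the definition of $\Delta_0$,
$$|\mathbb E_1\phi-\tfrac12|\le\Delta_0,\qquad\mathbb E_0\phi\le1-\Phi\Big(1+\frac1{2\sqrt n}\Big)+\Delta_0.$$
The first inequality is the second claim. The test $\phi^*=\mathbf 1_{\{Z>0\}}$ has $\mathbb E_1\phi^*=\frac12$ and $\mathbb E_0\phi^*=1-\Phi(1)$. Since $(\phi^*-\phi)(1-e^{-Z})\ge0$,
$$\mathbb E_1\big[|\phi^*-\phi|\,|1-e^{-Z}|\big]=\mathbb E_1(\phi^*-\phi)-e^{1/2}\,\mathbb E_0(\phi^*-\phi)\le3\Delta_0-cn^{-1/2}.\tag{6}$$
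The left side is nonnegative, which proves the first claim.

The variable $e^{-Z}$ has a bounded density, so $\mathbb P_1(|1-e^{-Z}|\le x)\le C_1x$ for all $x\ge0$. Put $v=\mathbb E_1(|\phi^*-\phi|\,|\,\mathcal O)$, and note that $|h|\le v$. By independence,
$$\mathbb E_1\big[|\phi^*-\phi|\,|1-e^{-Z}|\ \big|\ \mathcal O\big]\ge x(v-C_1x).$$
The choice $x=v/(2C_1)$ makes the right side $v^2/(4C_1)$. Taking expectations and using (6) gives the last claim. $\square$

We now perturb $P_1$. Fix a smooth function $w\ne0$ supported in $(0,1)$, with $|w|\le1$ and $\int w=0$. For an integer $K\ge1$ and $k\le K$, put $w_k(y)=w(4Ky-k+1)$. Let $0<\rho\le K^{-s}$. For $\Omega=(\Omega_{kl})\in\{-1,1\}^{K\times r}$, let $P_\Omega$ correspond to
$$R=a\mu e_1+\eta_\Omega,\qquad\eta_\Omega(y)=\frac\rho{\sqrt r}\sum_{k=1}^K\sum_{l=1}^r\Omega_{kl}\,w_k(y)\,e_l .$$
The $w_k$ have disjoint supports. Hence $\|\eta_\Omega^{(i)}\|\le C\rho K^i$ for $i\le S$, and
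$$\|\eta_\Omega^{(\ell)}(y)-\eta_\Omega^{(\ell)}(y')\|\le C\rho K^\ell\min\{1,K|y-y'|\}\le C|y-y'|^{s-\ell}.$$
Both $\eta_\Omega(Y)$ and $\mu(Y)\eta_\Omega(Y)$ are centered. Under $P_\Omega$ we therefore have
$$\theta=a^2+c_w\rho^2,\quad c_w=\tfrac12\int w^2,\qquad 4\le\Gamma\le\Sigma\le C.$$
In particular $P_\Omega\in\mathcal P_s$.

We use two priors on $\Omega$. Under the *full prior*, the entries are independent fair signs. Under the *rank-one prior*, $\Omega_{kl}=\omega_k\sigma_l$ with independent fair signs $\omega_k,\sigma_l$; in this case $P_\Omega$ satisfies (1) with $N\le2$. Given a prior, let $\Delta_1$ be the maximum of $\Delta_0$ and of the values $\Delta_n(T,P_\Omega)$ over its support.

**Lemma 5.4.** *Suppose that $K\le n/(12\log n)$ and $\sqrt n\rho^2\le1$, and put $t=n^2\rho^4/(Kr)$. Then*
$$\sqrt n\rho^2\le C\big(\Delta_1+\sqrt{\Delta_0\chi}\big),$$
*with $\chi=e^{t/2}-1$ for the full prior, and with $\chi=4t$ for the rank-one prior provided $t\le1/4$.*

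*Proof.* Let $\mathcal E$ be the event that each interval $[(k-1)/(4K),k/(4K))$, $k\le K$, contains at most $n/K$ responses. Each count has mean $n/(2K)$, so Chernoff's bound gives $\mathbb P(\mathcal E^c)\le Ke^{-n/(6K)}\le1/n$.

*Step 1: a second moment bound.* Let $\mathsf L$ be the density of the law of $\mathcal O$ under the mixture with respect to its law under $P_1$. Its conditional mean given the responses is one. Let $\mathbf w=(w_k(Y_i))_{i,k}$ and $\boldsymbol\mu=(\mu(Y_i))_i$, and put
$$B_1=\rho^2\mathbf w^T(I-\boldsymbol\mu\boldsymbol\mu^T/n)\mathbf w,\qquad B_l=\rho^2\mathbf w^T\mathbf w\quad(l\ge2).$$
Let $\Omega'$ be an independent copy of $\Omega$. The formula for the product of two Gaussian likelihood ratios gives
$$\mathbb E_1(\mathsf L^2\,|\,Y_1,\dots,Y_n)=\mathbb E_{\Omega,\Omega'}\exp\Big(\frac1r\sum_{l=1}^r\Omega_{\cdot l}^TB_l\,\Omega'_{\cdot l}\Big).\tag{7}$$
The matrix $\mathbf w^T\mathbf w$ is diagonal, so $\|B_l\|\le n\rho^2/K$ on $\mathcal E$. For independent vectors $\omega,\omega'$ of $K$ fair signs and any matrix $B$, conditioning on $\omega$ gives
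$$\mathbb Ee^{\omega^TB\omega'}\le e^{K\|B\|^2/2}.$$
For the full prior, (7) is thus at most $e^{t/2}$ on $\mathcal E$.

For the rank-one prior, the exponent in (7) is $\omega^TB\omega'$ with $B=r^{-1}\sum_l\sigma_l\sigma_l'B_l$. Put $\zeta=\sum_{l\ge2}\sigma_l\sigma_l'$. On $\mathcal E$ we have $\|B\|\le n\rho^2(1+|\zeta|)/(Kr)$. Since $\zeta$ is a sum of fewer than $r$ independent signs, (7) is at most
$$\mathbb Ee^{t(1+\zeta^2)/r}\le e^t(1-2t)^{-1/2}\le1+4t\qquad(t\le1/4).$$
In both cases, $\mathbb E_1[(\mathsf L-1)^2\mathbf 1_{\mathcal E}]\le\chi$.

*Step 2: the power of $\phi$.* By Step 1, Lemma 5.3 and $|h|\le\frac12$,
$$\mathbb E_1(h\mathsf L)=\mathbb E_1h+\mathbb E_1[h(\mathsf L-1)]\le\Delta_0+C\sqrt{\Delta_0\chi}+1/n.\tag{8}$$
Under $P_\Omega$ and given the responses, $Z$ is independent of $\mathcal O$ and has law $\mathcal N(z_\Omega,1)$, where
$$z_\Omega=\frac1{\sqrt n}\sum_i\mu(Y_i)\,e_1^T\eta_\Omega(Y_i).$$
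The summands are centered, so $\mathbb Ez_\Omega^2\le\rho^2$. Replacing $\mathcal N(z_\Omega,1)$ by $\mathcal N(0,1)$ costs at most $|z_\Omega|$ in total variation. Hence
$$\mathbb E_{P_\Omega}\phi\le\tfrac12+\mathbb E_{P_\Omega}h+\rho.$$
On the other hand, since $\sqrt n\rho^2\le1$,
$$\mathbb E_{P_\Omega}\phi\ge\Phi\big(c_w\sqrt n\rho^2\,\Sigma^{-1/2}\big)-\Delta_1\ge\tfrac12+c\sqrt n\rho^2-\Delta_1.$$
Averaging over $\Omega$ and using (8), we obtain
$$c\sqrt n\rho^2\le2\Delta_1+C\sqrt{\Delta_0\chi}+\rho+1/n.$$
Finally, $\rho\le\frac c2\sqrt n\rho^2+Cn^{-1/2}$, and $n^{-1/2}\le C\Delta_1$ by Lemma 5.3. $\square$

**Lemma 5.5.** *Suppose that $n$ is large enough and that*
$$\max\Big\{\frac{n\Delta_0}r,\ \Big(\frac{n^2}r\Big)^{1/(4s+1)},\ n^{1/(4s)}\Big\}\le K_0\le\frac n{\log^2n}.$$
*Then $\Delta_n(T,P)\ge c\sqrt nK_0^{-2s}$ for some $P\in\mathcal P_s$ satisfying (1) with $N\le2$.*

*Proof.* Use the rank-one prior with $K=\lceil bK_0\rceil$ and $\rho=K^{-s}$, where $b\ge2$ is a constant. Then $\sqrt n\rho^2\le1$ and $t\le b^{-4s-1}\le1/4$. For large $n$ we also have $K\le n/(12\log n)$. Moreover,
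$$\sqrt{\Delta_0t}=\sqrt n\rho^2\Big(\frac{n\Delta_0}{Kr}\Big)^{1/2}\le b^{-1/2}\sqrt n\rho^2.$$
For $b$ large enough, this term is absorbed by the left side in Lemma 5.4. Thus $\Delta_1\ge c\sqrt n\rho^2$. $\square$

### 5.3 Proof of Theorem 1

(i) By Proposition 2, the remainder to be bounded is
$$\mathcal R_j=D+\frac2{\sqrt n}\big([\boldsymbol\xi^+,\mathbf b^+]+[\boldsymbol\xi^-,\mathbf b^-]\big)+\frac2{\sqrt n}[\boldsymbol\xi^+,\mathbf z].\tag{9}$$
We have $\mathbb E\|D\|\le C\delta_n$ by (4). The second term has second moment at most $C\,\mathbb EQ/n$. By (5), the third has second moment at most $Cr\,\mathbb EH_n/n$. This proves the inequality. The convergence in law follows by applying it to all entries and using the central limit theorem.

(ii) Let $N^+$ and $N^-$ be independent $\mathcal N(0,\Gamma/2)$ vectors, independent of everything else. Consider the sequence
$$U+D+T^-+T^+,\qquad U+D+T^-+N^+,\qquad U+D+N^-+N^+,\qquad U+N^-+N^+.$$
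We show that consecutive terms are within $C\delta_n$ of each other in the distance over convex sets.

For the first step, condition on $\mathcal F^+$, which fixes $U+D+T^-$. Translates of convex sets are convex, so Lemmas 5.1 and 5.2 apply. For the second step, condition on $\mathcal F$ and $N^+$, and use the same lemmas. For the third step, condition on $\mathcal F$. The total variation distance between $\mathcal N(D,\Gamma)$ and $\mathcal N(0,\Gamma)$ is at most $\sqrt L\|D\|$, whose mean is at most $C\delta_n$.

The last term of the sequence has the law of
$$\frac1{\sqrt n}\sum_i\Big\{\mathcal A\big(R(Y_i)R(Y_i)^T-\Lambda\big)+N_i\Big\},$$
where the $N_i$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of the responses. The summands in braces have covariance $\Sigma\succeq L^{-1}I_q$ and third moments bounded by $C$. By Lemma 5.1, this law is within $Cn^{-1/2}$ of $\mathcal N(0,\Sigma)$. This proves (ii), and (2) follows from Proposition 1. $\square$

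### 5.4 Proof of Theorem 2

Put $r'=\min\{r,n^{1-1/(4s)}\}$ and $K_0=(n^{3/2}/r')^{1/(2s+1)}$. Then
$$\epsilon:=\frac{r'K_0}n=\sqrt nK_0^{-2s}=\min\Big\{1,\Big(\frac{r^{4s}}{n^{4s-1}}\Big)^{1/(4s+2)}\Big\}.$$
Since $s>1/4$, we have $1\le K_0\le n^{3/(4s+2)}\le n/\log^2n$ for large $n$.

If $r'=r$, the upper bound is (2) with $2^j\asymp K_0$. Otherwise $\epsilon=1$ and the upper bound is trivial.

For the lower bound, let $T$ be any estimator. Lemma 5.3 gives $\Delta_0\ge cn^{-1/2}$. If $\Delta_0>\epsilon$, the proof is complete. If $\Delta_0\le\epsilon$, then
$$\frac{n\Delta_0}r\le K_0,\qquad K_0^{4s}=\frac n{\epsilon^2}\ge n,\qquad K_0^{4s+1}=\frac{n^2}{\epsilon r'}\ge\frac{n^2}r.$$
Lemma 5.5 then yields a law $P\in\mathcal P_s$ with $\Delta_n(T,P)\ge c\epsilon$. All the laws used satisfy (1) with $N\le2$. $\square$

### 5.5 Proof of Theorem 3

Put
$$K_s=\Big(\frac{n^2}{r\log n}\Big)^{1/(4s+1)},\qquad\kappa_s=\frac{2-\alpha}{4s+1}.$$
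Then $\pi_n(s)=\sqrt n\max\{n^\kappa,K_s\}^{-2s}$. The condition $\nu(s)>0$ implies $s>1/4$ and $1/(4s)<\kappa_s<1$.

(i) Since $P_0,P_1\in\mathcal P_S$, we have $\Delta_0\le Cn^{-\gamma}$. If $\kappa\ge\kappa_s$, Lemma 5.5 applies with $K_0$ equal to a large constant times $n^\kappa$, and gives the claim.

If $\kappa<\kappa_s$, use the full prior with $K=\lceil K_s\rceil$ and $\rho^2=bK^{-2s}$, where $b\in(0,1]$ satisfies $b^2/2<\kappa_s-\kappa$. The conditions of Lemma 5.4 hold for large $n$, and $t\le b^2\log n$. Since $-\gamma=\kappa+\alpha-1$,
$$\Delta_0\chi\le Cn^{\kappa+\alpha-1+b^2/2},\qquad n\rho^4\ge c\,\frac{rK_s\log n}n\ge c\,n^{\kappa_s+\alpha-1}.$$
Hence $\sqrt{\Delta_0\chi}=o(\sqrt n\rho^2)$. Lemma 5.4 gives $\Delta_1\ge c\sqrt n\rho^2\ge c\,\pi_n(s)$.

(ii) Let $P\in\mathcal P_s$. We first bound the remainders (9) with high probability. The bounded differences inequality gives $\|\bar R\|^2\le C\log n/n$ with probability at least $1-1/n$. On that event, Proposition 1 gives $Q\le C(n2^{-2js}+\log n)$ for all $j\le J$.

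By Assumption 6, outside an event of probability $2n^{-2}$, the second term of (9) is in absolute value at most
$$C(Q\log n/n)^{1/2}\le C(Q+\log n)/\sqrt n.$$

For the third term, write $[\boldsymbol\xi^+,\mathbf z]=x^TMx'$, where $x$ and $x'$ stack the rows of $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$, and $M=\Pi\otimes A_1$. Then $\|M\|\le1$ and $\|M\|_F^2=rH_n\le Cr2^j$. Let $g$ be an independent standard Gaussian vector. Conditionally on $\mathcal F$, for $\lambda^2L^4\le1/2$,
$$\mathbb Ee^{\lambda x^TMx'}\le\mathbb Ee^{\lambda^2L^2\|Mx'\|^2/2}=\mathbb Ee^{\lambda Lg^TMx'}\le\mathbb Ee^{\lambda^2L^4\|Mg\|^2/2}\le e^{\lambda^2L^4\|M\|_F^2}.$$
The values $\lambda=\pm(\log n/(r2^j))^{1/2}$ are admissible for $j\ge j_0$ and large $n$. They show that the third term of (9) is in absolute value at most $Cu_j$, outside an event of probability $2n^{-2}$.

Also $\log n/\sqrt n\le u_j$ for $j\ge j_0$. A union bound therefore gives an event $\mathcal G$, of probability at least $1-C/n$, on which
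$$|\mathcal R_j|\le C_0\big(\sqrt n\,2^{-2js}+u_j\big)\qquad\text{for all }j_0\le j\le J.$$
Here $C_0$ depends only on $L,S,\varphi$. Take $\tau\ge4C_0$.

Let $j_*$ be the smallest $j\ge j_0$ with $2^j\ge K_s$. For large $n$ we have $j_*\le J$. For $l\ge j_*$ we have $\sqrt n\,2^{-2ls}\le u_l$, so $|\mathcal R_l|\le2C_0u_l$ on $\mathcal G$. Since $\sqrt n(\widehat\theta_j-\widehat\theta_l)=\mathcal R_j-\mathcal R_l$, it follows that $\hat\jmath\le j_*$ on $\mathcal G$.

If $j_*=j_0$, then $\hat\jmath=j_0$ on $\mathcal G$. Since $\max\{n^\kappa,K_s\}\le2^{j_0}\le2n^\kappa$, inequality (2) gives
$$\Delta_n(\widehat\theta_{\hat\jmath},P)\le\Delta_n(\widehat\theta_{j_0},P)+C/n\le C\big(n^{-\gamma}+\pi_n(s)\big).$$

If $j_*>j_0$, then $K_s>n^\kappa$ and $2^{j_*}\le2K_s$, so $u_{j_*}\le\sqrt2\,\pi_n(s)$. By the definition of $\hat\jmath$, on $\mathcal G$,
$$|\mathcal R_{\hat\jmath}|\le|\mathcal R_{j_*}|+\tau u_{j_*}\le C\pi_n(s).$$
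By Lemma 5.1, the law of $n^{-1/2}\sum_i\mathcal A(\Psi_i)$ is within $Cn^{-1/2}$ of $\mathcal N(0,\Sigma)$. The density of this Gaussian law is at most $\sqrt L$. Moving the endpoints of an interval by $C\pi_n(s)$ therefore gives
$$\Delta_n(\widehat\theta_{\hat\jmath},P)\le C\big(n^{-1/2}+\pi_n(s)\big).$$
Since $\gamma\le1/2$, the proof is complete. $\square$

## References

[1] V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49 (2005), 311–323.

[2] P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988), 381–393.

[3] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24 (1996), 2524–2535.

[4] S. Da Veiga, J.-M. Loubes, M. Solís. Efficient estimation of conditional covariance matrices for dimension reduction. arXiv:1110.3238.

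[5] H. Dette, F. Han. Efficient estimation of measures of functional dependence. arXiv:2610.25421.

[6] S. Efromovich, M. G. Low. On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 24 (1996), 1106–1125.

[7] P. Hall, J. S. Marron. On variance estimation in nonparametric regression. *Biometrika* 77 (1990), 415–419.

[8] T. Hsing, R. J. Carroll. An asymptotic theory for sliced inverse regression. *Ann. Statist.* 20 (1992), 1040–1061.

[9] I. Kim, L. Wasserman, S. Balakrishnan, M. Neykov. Semi-supervised U-statistics. arXiv:2402.18921.

[10] T. Klein, P. Rochet. Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842.

[11] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990), 454–466.

[12] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86 (1991), 316–327.

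[13] Q. Lin, Z. Zhao, J. S. Liu. On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* 46 (2018), 580–610.

[14] L. Liu, R. Mukherjee, J. Robins, E. Tchetgen Tchetgen. Adaptive estimation of nonparametric functionals. arXiv:1608.01364.

[15] A. McClean, S. Balakrishnan, E. H. Kennedy, L. Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

[16] W. K. Newey, J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[17] E. D. Nkou, G. M. Nkiet. Wavelet-based estimation in a semiparametric regression model. arXiv:2004.14502.

[18] J. Pfanzagl. On the asymptotic efficiency of median unbiased estimates. *Ann. Math. Statist.* 41 (1970), 1500–1509.

[19] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3 (2009), 1305–1321.

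[20] P. M. Robinson. The normal approximation for semiparametric averaged derivatives. *Econometrica* 63 (1995), 667–680.

[21] L.-X. Zhu, K.-T. Fang. Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* 24 (1996), 1053–1068.

[22] L.-X. Zhu, B. Miao, H. Peng. On sliced inverse regression with high-dimensional covariates. *J. Amer. Statist. Assoc.* 101 (2006), 630–643.

[23] L.-X. Zhu, K. W. Ng. Asymptotics of sliced inverse regression. *Statist. Sinica* 5 (1995), 727–736.
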